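# Weak Mixability Relative to the Loss of the Best Expert

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a convex prediction game one can stay within $o(n)$ of the best expert over $n$ trials. We determine when $n$ can be replaced by the loss $L$ of that expert. For every binary game satisfying the usual compactness and continuity assumptions, and every fixed number $N\ge2$ of experts, we find the least $\rho\in[1,+\infty]$ such that loss $\rho L+o(L)$ can be guaranteed. It equals 1 if and only if the game is convex and its tails pass an integral test. Convex games realize every pair $1\le\rho\le\lim_{\beta\to1}c(\beta)\le+\infty$, where $c(\beta)$ is the constant of the Aggregating Algorithm. For convex binary games with zero minimal losses we characterize the attainable regular additive terms between $\sqrt L$ and $o(L)$, both with and without an advance bound on $L$. The criterion for $\rho=1$ is extended to finite alphabets.

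**Contents**

1. Introduction
2. Preliminaries
3. Relative Mixability
4. Proof: "Only If" Parts
5. Proof: "If" Part for the Leading Term
6. Proof: "If" Part for the Additive Term
7. The Limit of $c(\beta)$
8. Larger Alphabets

## 1 Introduction

In prediction with expert advice a learner predicts outcomes $\omega_1,\omega_2,\ldots\in\mathbb B=\{0,1\}$ one at a time, after seeing the predictions of $N$ experts. A prediction $\gamma$ costs $\lambda(\omega,\gamma)$ when the outcome is $\omega$. The learner wants its total loss $L_n$ over $n$ trials to stay close to the total loss $L_n^*$ of the best expert.

The Aggregating Algorithm (AA) of [Vov90, Vov98] has a parameter $\beta\in(0,1)$ and guarantees

$$L_n\le c(\beta)L_n^*+\frac{c(\beta)}{\ln(1/\beta)}\ln N .$$

Games where $c(\beta)=1$ for some $\beta$ are called mixable. Kalnishkan and Vyugin [KV03, KV08] studied the weaker guarantee $L_n\le L_n^*+o(n)$, called weak mixability. They proved that it is possible exactly in convex games, whether bounded or not. For bounded convex binary games [KV03] also proves that $c(\beta)\to1$ as $\beta\to1$ and obtains the additive term $O(\sqrt n)$ by the Weak Aggregating Algorithm (WAA).

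The term $o(n)$ is motivated in [KV03] by being small in comparison with the loss, which typically grows linearly. We ask whether the additive term can be made small in comparison with the loss on every sequence, that is, whether

$$L_n\le L_n^*+o(L_n^*) \tag{1}$$

can be guaranteed.

For bounded convex games the answer is known to be positive. The term $O(\sqrt{L_n^*}+1)$ is attainable, and $L_n^*$ need not be known beforehand [CBFH⁺97, FS97, ACG02]. For unbounded games the known results are partial. The convergence $c(\beta)\to1$ is proved for many non-mixable games in [KV02], while [Vov98] contains a game with $c(\beta)\equiv+\infty$. Other results on unbounded losses involve the sizes of the one-step losses [CMS07, Alq21] or restrict the experts [NR23]. We know of no earlier criterion for (1).

Sect. 3 gives such a criterion. Besides convexity, it involves the least loss $\varphi(x)$ that must be accepted on one outcome in order to keep the loss on the other at most $x$. If $\varphi$ is positive and tends to 0, the condition is

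$$\int^{\infty}\frac{\varphi(cx)}{\varphi(x)}\,dx<+\infty\quad\text{for every }c>1 .$$

The main result, Theorem 1, also gives the exact best ratio when (1) fails. Here are three consequences of our theorems, for any fixed $N\ge2$.

* The exponential loss is convex, yet no strategy guarantees loss $O(L^2\ln L)$ when the best expert loses $L$. Loss $O(L^2\ln^{1+\varepsilon}L)$ can be guaranteed.
* A convex game with $\varphi(x)=e^{-\ln^2x}$ has best ratio exactly $\sqrt e$. If a bound $L$ on the best expert's loss is announced in advance, the additive term $O(L/\ln L)$ is attainable.
* For the square of the logarithmic loss, $c(\beta)\equiv+\infty$, but (1) holds. The optimal additive term has order $\sqrt L\ln L$, or $\sqrt L$ if $L$ is announced.

The lower bounds are proved in Sect. 4. Sects. 5 and 6 match them with a modification of the WAA. Sect. 7 computes the limit of $c(\beta)$, and Sect. 8 treats finite alphabets. We do not optimize the dependence of the constants on $N$.

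## 2 Preliminaries

### 2.1 Games and Expert Advice

A *game* $\langle\mathbb B,\Gamma,\lambda\rangle$ has a non-empty compact prediction space $\Gamma$ and a continuous loss function $\lambda:\mathbb B\times\Gamma\to[0,+\infty]$. We assume throughout that the predictions with all losses finite are dense in $\Gamma$.

On trial $t$ the experts announce $\gamma_t^{(1)},\ldots,\gamma_t^{(N)}$, a deterministic merging strategy announces $\gamma_t$, and then $\omega_t$ is revealed. We write $s_t^{(i)}=\lambda(\cdot,\gamma_t^{(i)})$ and

$$L_n=\sum_{t\le n}\lambda(\omega_t,\gamma_t),\qquad L_n^{(i)}=\sum_{t\le n}s_t^{(i)}(\omega_t),\qquad L_n^*=\min_iL_n^{(i)} .$$

A *bound* is a non-decreasing function $B:[0,+\infty)\to[0,+\infty)$. It is *attainable* for $N$ experts if some strategy ensures $L_n\le B(L_n^*)$ for all advice, all outcomes, and all $n$ with $L_n^*<+\infty$. By duplicating experts, a bound attainable for some $N\ge2$ is attainable for two.

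### 2.2 Geometry of a Game

A vector $s\in[0,+\infty]^{\mathbb B}$ is a *superprediction* if $s\ge\lambda(\cdot,\gamma)$ coordinatewise for some $\gamma$. The set $S$ of superpredictions is closed, and it is the closure of its *real part* $S\cap\mathbb R^2$. The game is *convex* if the real part is convex. Put

$$\kappa=\inf\{c\ge1\mid c\cdot\operatorname{conv}(S\cap\mathbb R^2)\subseteq S\},$$

where $\inf\varnothing=+\infty$. A finite infimum is attained, and $\kappa=1$ exactly for convex games.

The *tail* of the outcome $\omega$ is

$$\varphi_\omega(x)=\min\{\lambda(1-\omega,\gamma)\mid\lambda(\omega,\gamma)\le x\},\qquad x\in[0,+\infty],$$

where $\min\varnothing=+\infty$. It is non-increasing, finite for large $x$, and tends to $\varphi_\omega(+\infty)$. Following [KV03], we speak of a *$(0,0)$-game* if both tails tend to 0.

We call $\omega$ *critical* if $\varphi_\omega$ tends to 0 but is positive at every finite $x$. If $\omega$ is not critical, then for every $c>1$

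$$\varphi_\omega(x)\le c\,\varphi_\omega(+\infty)\quad\text{for all large }x. \tag{2}$$

### 2.3 The Value $c(\beta)$

Let $\eta>0$. The *$\eta$-mixture* of finitely many non-negative vectors $v^{(i)}$, with weights $p_i$ summing to 1, is

$$g(\omega)=-\frac1\eta\ln\sum_ip_ie^{-\eta v^{(i)}(\omega)} .$$

For $\beta=e^{-\eta}$, the value $c(\beta)$ is the infimum of $c\ge1$ such that $cg\in S$ for all $\eta$-mixtures $g$ of superpredictions. Mixtures grow as $\eta$ decreases, so $c(\beta)$ is non-increasing and has a limit $c(1-)$.

The following facts are quoted for comparison only.

**Proposition 1.**

*(i) [KV03] A game is weakly mixable if and only if it is convex. For a bounded convex game, $c(\beta)=1+O(\ln(1/\beta))$ as $\beta\to1$.*

*(ii) [Vov98] Suppose that no prediction has zero loss on both outcomes. If $cx+a\ln N$ is attainable for every $N$, with $c$ and $a$ fixed, then $c\ge c(1-)$.*

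## 3 Relative Mixability

### 3.1 The Leading Term

We call a game *relatively mixable* if, for every $N$, some bound of the form $x+o(x)$ is attainable. Let $\rho_N$ be the infimum of $c\ge1$ such that $cx+a$ is attainable for $N$ experts for some $a$. Put

$$\tau=\inf\Big\{c\ge1\ \Big|\ \int^\infty\frac{\varphi_\omega(cx)}{\varphi_\omega(x)}\,dx<+\infty\text{ for every critical }\omega\Big\}.$$

**Theorem 1.** *For every game and every $N\ge2$ we have $\rho_N=\rho:=\max(\kappa,\tau)$. If $\rho<+\infty$, a bound of the form $\rho x+o(x)$ is attainable. In particular, a game is relatively mixable if and only if it is convex and $\tau=1$.*

We will derive this from a test that also covers superlinear bounds. A *gauge* is a convex function $F:[0,+\infty)\to[0,+\infty)$ with $F(0)=0$, $F(x)\ge\kappa x$, and $F(2x)\le KF(x)$ for some constant $K$. A gauge is strictly increasing and superadditive. By convexity,

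$$F((1+\delta)x)\le(1+K\delta)F(x),\qquad0\le\delta\le1. \tag{3}$$

**Theorem 2.** *Let $\kappa<+\infty$, let $F$ be a gauge, and let $N\ge2$. A bound of the form $F(x)+o(F(x))$ is attainable if and only if*

$$\int^\infty\frac{\varphi_\omega(cF(x))}{\varphi_\omega(x)}\,dx<+\infty\quad\text{for every $c>1$ and every critical }\omega. \tag{4}$$

### 3.2 The Additive Term

A function $f:[0,+\infty)\to(0,+\infty)$ is *regular* if $f(x)/\sqrt{1+x}$ is non-decreasing and $f(x)/(1+x)$ is non-increasing and tends to 0.

**Theorem 3.** *Consider a convex $(0,0)$-game, a regular function $f$, and $N\ge2$ experts.*

*(a) The bound $x+Cf(x)$ is attainable for some $C$ if and only if there is $D>0$ such that, for both outcomes and all large $x$,*

$$\varphi_\omega(x+Df(x))\le\varphi_\omega(x)/x. \tag{5}$$

*(b) There is $C$ such that for every $L\ge0$ some strategy ensures $L_n\le L_n^*+Cf(L)$ whenever $L_n^*\le L$, if and only if there is $D>0$ such that, for both outcomes and all large $x$,*

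$$\varphi_\omega(x+Df(x))\le\varphi_\omega(x)/2. \tag{6}$$

With $f(x)=\sqrt{1+x}$, part (a) identifies the convex $(0,0)$-games in which the term $\sqrt n$ of the WAA can be replaced by $\sqrt{1+L_n^*}$. Smaller terms are not decided by the far ends of the tails: the absolute-loss game has no critical outcome and requires order $\sqrt n$ [CBFH⁺97].

### 3.3 Comparison with the Aggregating Algorithm

Let $\sigma$ be the infimum of $c\ge1$ such that, for some $\theta>0$, we have $\varphi_\omega(cx)/\varphi_\omega(x)=O(e^{-\theta x})$ for every critical $\omega$.

**Theorem 4.** *For every game, $c(1-)=\max(\kappa,\sigma)$. Whenever $1\le a\le d\le+\infty$, there is a convex game with $\rho=a$ and $c(1-)=d$.*

Thus every ratio $c$ with $\rho<c<c(1-)$ is attainable for each pool of experts. By Proposition 1, its additive constant cannot be $O(\ln N)$.

### 3.4 Examples

Let $\varphi$ be a positive continuous convex function on $[0,+\infty)$ tending to 0. Define the game $\mathfrak G_\varphi$ by $\Gamma=[0,+\infty]$, $\lambda(1,\gamma)=\gamma$, and $\lambda(0,\gamma)=\varphi(\gamma)$. It is a convex $(0,0)$-game. Its only critical outcome is 1, and $\varphi_1=\varphi$. We specify $\varphi$ for large $x$ and continue it to the left along a tangent.

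Consider also the convex loss $\ln^b(1/p)$, where $b\ge2$ and $p$ is the probability assigned to the outcome. Both its tails are asymptotic to $e^{-bx^{1/b}}$.

Substituting these tails into the theorems gives the table below. An entry $h$ means that a regular $f$ is an attainable additive term, up to a constant factor, exactly when $h=O(f)$. All these games have $c(\beta)\equiv+\infty$.

| Game | Term, $L$ announced | Term, $L$ not announced | $\rho$ |
|---|---|---|---|
| $\ln^b(1/p)$, $b\ge2$ | $L^{1-1/b}$ | $L^{1-1/b}\ln L$ | $1$ |
| $\varphi=e^{-\ln^bx}$, $b>2$ | $L/\ln^{b-1}L$ | $L/\ln^{b-2}L$ | $1$ |
| $\varphi=e^{-\ln^2x}$ | $L/\ln L$ | no $o(L)$ term | $\sqrt e$ |
| $\varphi=e^{-\ln^bx}$, $1<b<2$ | $L/\ln^{b-1}L$ | no $O(L)$ term | $+\infty$ |

In the third row, for instance, $\varphi(cx)/\varphi(x)$ is a constant multiple of $x^{-2\ln c}$.

The exponential loss is given by $\lambda(0,\gamma)=e^\gamma$ and $\lambda(1,\gamma)=e^{-\gamma}$ on $\Gamma=[-\infty,+\infty]$. Its tails are $1/x$, so (4) reads $\int^\infty x\,dx/F(x)<+\infty$. For $F(x)=x+Cx^2\ln^b(e+x)$ this holds when $b>1$ and fails when $b=1$.

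## 4 Proof: "Only If" Parts

The first lemma is a multiplicative form of Theorem 2 of [KV03]. It holds for any finite set of outcomes.

**Lemma 1.** *Let $z$ be a convex combination of two real superpredictions. If $c\ge1$ and $cz\notin S$, then no bound $cx+a$ is attainable for two experts.*

*Proof.* Take two constant experts whose loss vectors are at most the two superpredictions. Since $S$ is closed, adding a small $\zeta>0$ to each coordinate of $cz$ leaves it outside $S$. Hence on each trial there is an outcome with $\lambda(\omega_t,\gamma_t)>cz(\omega_t)+\zeta$. These outcomes give $L_n\ge cL_n^*+\zeta n$. □

The second lemma is the source of all the conditions on tails. One expert keeps warning of an outcome that never comes. The strategy must heed every warning, and it has only a fixed budget for doing so.

**Lemma 2.** *Let $B$ be attainable for two experts, where $B$ is now allowed to take the value $+\infty$. Let $\varphi$ be the tail of a critical outcome. For every finite or infinite sequence of numbers $b_1,b_2,\ldots\in[0,+\infty)$ with $\varphi(b_k)\le1$,*

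$$\sum_k\frac{\varphi(B(b_k+2k))}{\varphi(b_k)}\le B(1).$$

*Proof.* Let the critical outcome be 1, and let all actual outcomes be 0. On trial $t$ the first expert makes a prediction with finite losses that costs at most $2^{-t}$ on outcome 0. Hence $L_n\le B(1)$ for all $n$.

The second expert works in blocks. Block $k$ has $\lceil1/\varphi(b_k)\rceil$ trials. On each of them the expert loses $\varphi(b_k)$ on outcome 0 and would lose at most $b_k$ on outcome 1. Each block costs it at most 2.

Fix a trial $t$ in block $k$. If its outcome were changed to 1, the second expert's total loss would be at most $b_k+2k$. The strategy's guarantee applies to that sequence too, so $\lambda(1,\gamma_t)\le B(b_k+2k)$. Therefore $\lambda(0,\gamma_t)\ge\varphi(B(b_k+2k))$. Summing over the trials proves the lemma. □

*Remark 1.* Convexity alone implies no particular bound, however fast it grows. Given a finite bound $B$, choose $0=b_0<b_1<\cdots$ with increasing gaps and $b_{k+1}\ge B(b_k+2k)$. Let $\varphi$ interpolate the points $(b_k,2^{-k})$ linearly. Every term in Lemma 2 is then at least $1/2$, so $B$ is not attainable in the convex game $\mathfrak G_\varphi$.

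**Necessity in Theorem 2.** Let $B=F+o(F)$ be attainable, let $\varphi$ be a critical tail, and let $c>1$. Choose $M\ge3$ with $1+3K/M<c$. Put $b_k=b_0+Mk$, where $\varphi(b_0)\le1$.

For large $k$ and $x\in[b_{k-1},b_k]$ we have $b_k+2k\le(1+3/M)x$. By (3), $B(b_k+2k)\le cF(x)$ for large $k$, and thus

$$\int_{b_{k-1}}^{b_k}\frac{\varphi(cF(x))}{\varphi(x)}\,dx\le M\,\frac{\varphi(B(b_k+2k))}{\varphi(b_k)} .$$

Lemma 2 gives (4).

**The lower bound in Theorem 1.** Let $cx+a$ be attainable, with $c\ge1$. A point of $\operatorname{conv}(S\cap\mathbb R^2)$ lies in a triangle with vertices in $S\cap\mathbb R^2$. Moving from it in the direction $(-1,-1)$ we reach a side of the triangle. So the point dominates a combination of two real superpredictions, and Lemma 1 gives $c\ge\kappa$. Now $F(x)=cx$ is a gauge, and (4) gives $c\ge\tau$.

**Necessity in Theorem 3.** A non-critical tail of a $(0,0)$-game vanishes eventually, so consider a critical tail $\varphi$. Lemma 2 with $k$ blocks, all at the same large level $x$, gives

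$$k\,\varphi(B(x+2k))\le B(1)\,\varphi(x). \tag{7}$$

We also use *iteration*. Suppose that $\varphi(x+Df(x))\le q(x)\varphi(x)$ for large $x$, where $q$ is non-increasing. Since $f(x)=o(x)$ and $f(2x)\le2f(x)$, for each fixed $j$ we get $\varphi(x+2jDf(x))\le q(x)^j\varphi(x)$ for large $x$.

For (a), take $B(y)=y+Cf(y)$ and $k=\lceil f(x)\rceil\ge f(0)\sqrt x$. Then $B(x+2k)\le x+Df(x)$ for a constant $D$. By (7), $\varphi(x+Df(x))\le C'x^{-1/2}\varphi(x)$. Three iterations give (5).

For (b), use the strategy for $L=2x$. It attains the function $B$ equal to $y+Cf(2x)$ for $y\le2x$ and to $+\infty$ beyond. Take $k=\lceil2B(1)\rceil=O(f(x))$. For large $x$ we have $x+2k\le2x$ and $B(x+2k)=x+O(f(x))$. Now (7) gives (6). □

## 5 Proof: "If" Part for the Leading Term

In [KV03] unbounded games are handled by restarts. A restart triggered by $L_n^*$ may come too late, because a single trial can carry $L_n^*$ arbitrarily far. Our strategy insures itself against such trials and charges the cost to an expert who warned of them.

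### 5.1 Two Properties of Mixtures

Lemmas 3–6 hold for any finite number $m$ of outcomes. Let $g$ be the $\eta$-mixture of non-negative vectors $v^{(i)}$ with weights $p_i$. Since $u\ge1-e^{-u}$,

$$\eta g\ge\sum_ip_i\big(1-e^{-\eta v^{(i)}}\big). \tag{8}$$

**Lemma 3.** *Let $0<\delta\le1/(4m)$, and let $\eta g\le\delta^2$ on a set $J$ of outcomes. Then some convex combination of those $v^{(i)}$ that are finite on $J$ is at most $(1+8m\delta)g$ on $J$.*

*Proof.* By (8), $\eta g\ge e^{-\delta}\sum_ip_i\min(\eta v^{(i)},\delta)$. Discard every $i$ such that $\eta v^{(i)}>\delta$ somewhere on $J$. The discarded weight is at most $me^\delta\delta\le2m\delta$. After renormalizing, the combination of the remaining vectors is at most $e^\delta g/(1-2m\delta)\le(1+8m\delta)g$ on $J$. □

**Lemma 4.** *Let $X=g(\omega)+1<+\infty$. The indices with $v^{(i)}(\omega)\le X$ have total weight at least $e^{-\eta X}/X$.*

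*Proof.* If $q$ is this weight, then $e^{-\eta g(\omega)}\le q+(1-q)e^{-\eta X}$. Hence

$$q\ge e^{-\eta g(\omega)}\frac{1-e^{-\eta}}{1-e^{-\eta X}}\ge\frac{e^{-\eta X}}X,$$

by the concavity of $u\mapsto1-e^{-\eta u}$ and $X\ge1$. □

### 5.2 The Insured Weak Aggregating Algorithm

The parameters are a gauge $F$, a constant $A\ge0$, a non-increasing rate $\eta(\cdot)>0$, a threshold $U(\cdot)$, a tolerance $\varepsilon(\cdot)$, and a cap $Y(\cdot)$ with $Y(+\infty)=+\infty$. Experts with infinite total loss get weight 0 and are ignored.

(1) $G_0:=A$
(2) FOR $t=1,2,\ldots$
(3) $\quad\eta_t:=\eta(G_{t-1})$; take weights $p_t^{(i)}$ proportional to $\exp(-\eta_tF(L_{t-1}^{(i)}))$
(4) $\quad$read the advice; $v_t^{(i)}:=F(L_{t-1}^{(i)}+s_t^{(i)})-F(L_{t-1}^{(i)})$
(5) $\quad g_t:=$ the $\eta_t$-mixture of the $v_t^{(i)}$ with weights $p_t^{(i)}$
(6) $\quad$choose $\omega$ maximizing $g_t(\omega)$; $X:=g_t(\omega)+1$
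(7) $\quad$IF $g_t(\omega)\le U(G_{t-1})$, output $\gamma_t$ with $\lambda(\cdot,\gamma_t)\le(1+\varepsilon(G_{t-1}))g_t$
(8) $\quad$ELSE output $\gamma_t$ with $\lambda(\omega,\gamma_t)\le Y(X)$ and $\lambda(1-\omega,\gamma_t)=\varphi_\omega(Y(X))$
(9) $\quad$observe $\omega_t$; $G_t:=G_{t-1}+g_t(\omega_t)$
(10) END FOR

The decreasing rate comes from the WAA, and tuning it by an accumulated loss comes from [ACG02].

We call trials using line (7) *ordinary* and trials using line (8) *insured*. Line (8) is feasible when $Y(X)$ is large. The feasibility of line (7) will be checked for each choice of parameters. Superadditivity gives

$$v_t^{(i)}\ge F(s_t^{(i)})\ge\kappa s_t^{(i)}. \tag{9}$$

We consider only trials with $L_t^*<+\infty$, so that $g_t(\omega_t)$ is finite. If $X=+\infty$, then $\omega_t\ne\omega$ and the loss is $\varphi_\omega(+\infty)\le g_t(\omega_t)$. Such trials satisfy all the loss estimates below.

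The next lemma does not depend on how $\gamma_t$ is chosen. Part (i) is essentially Lemma 3 of [KV03].

**Lemma 5.**

*(i) $G_n\le A+F(L_n^*)+(\ln N)/\eta_n$.*

*(ii) For each trial $t$ and each outcome $\omega$ with $X=g_t(\omega)+1<+\infty$ there is an expert $i=i(t,\omega)$, called the witness, such that*

$$F(s_t^{(i)}(\omega))\le X\qquad\text{and}\qquad F(L_{t-1}^{(i)})\le G_{t-1}+X+\frac{\ln(NX)}{\eta_t}.$$

*Proof.* Put $\Phi_t(\eta)=-\frac1\eta\ln\sum_i\exp(-\eta F(L_t^{(i)}))$, so that $g_t(\omega_t)=\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. By the monotonicity of $\ell_p$-norms and of power means, $\Phi_t(\eta)$ is non-decreasing in $\eta$, while $\Phi_t(\eta)+(\ln N)/\eta$ is non-increasing. The inequalities

$$\Phi_t(\eta)\le G_t-A\le\Phi_t(\eta)+\frac{\ln N}\eta$$

hold for $t=0$ and all $\eta$. By induction they hold for every $t\ge1$ with $\eta=\eta_t$ and with $\eta=\eta_{t+1}$. Part (i) follows from $\Phi_n\le F(L_n^*)$.

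By Lemma 4, some $i$ has $v_t^{(i)}(\omega)\le X$ and $p_t^{(i)}\ge e^{-\eta_tX}/(NX)$. Part (ii) now follows from (9) and the identity $F(L_{t-1}^{(i)})=\Phi_{t-1}(\eta_t)+\eta_t^{-1}\ln(1/p_t^{(i)})$. □

To add up the charges to witnesses we use a counting fact. For every expert $i$ and integer $k\ge0$,

$$\sum_{t:\ k\le L_{t-1}^{(i)}<k+1}\min\big(1,s_t^{(i)}(\omega_t)\big)\le2. \tag{10}$$

Indeed, in any partial sum the terms before the last add up to less than 1.

**Lemma 6.** *Let $\eta(G)=G^{-1/2}$, and let $A\ge1$ be so large that $\ln^2(NX)\le2X$ for $X\ge A^{1/4}$. Let $r$ and $\xi$ be non-negative, bounded, non-increasing functions on $[0,+\infty)$, with $r$ integrable and $\xi\to0$. Suppose that a strategy always satisfies*

$$\lambda(\omega_t,\gamma_t)\le(1+\xi(G_t))\,g_t(\omega_t)+\sum_\omega r\big(F^{-1}(g_t(\omega)+1)\big)\min\big(1,s_t^{(i(t,\omega))}(\omega_t)\big), \tag{11}$$

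*where the sum is over the outcomes with $G_{t-1}^{1/4}<g_t(\omega)<+\infty$. Then it attains a bound $F+o(F)$.*

*Proof.* The first terms on the right of (11) add up to at most $G_n+\int_0^{G_n}\xi=G_n+o(G_n)$.

Call the remaining terms *premiums*. Consider one, with witness $i$. Put $X=g_t(\omega)+1=F(x)$ and $\ell=L_{t-1}^{(i)}$. By Lemma 5,

$$F(\ell)\le G_{t-1}+X+\tfrac12G_{t-1}+\tfrac12\ln^2(NX)\le4\max(G_{t-1},X).$$

If $F(\ell)\le4X$, then $F(\ell)\le F(4x)$ and $x\ge\ell/4$. By (10), all premiums of this kind total at most $2mN\sum_{k\ge0}r(k/4)<+\infty$.

Otherwise $\ell\le F(\ell)\le4G_{t-1}\le4G_n$, and $X>G_{t-1}^{1/4}\ge(\ell/4)^{1/4}$. By (10), these premiums total at most

$$2mN\sum_{0\le k\le4G_n}r\Big(F^{-1}\big((k/4)^{1/4}\big)\Big)=o(G_n),$$

since the summands tend to 0.

Thus $L_n\le H(G_n)$ for a fixed non-decreasing function $H(G)=G+o(G)$. Lemma 5 (i) gives $\sqrt{G_n}\le\sqrt{A+F(L_n^*)}+\ln N$, and the lemma follows. □

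### 5.3 Choice of Parameters

Assume (4). We first construct a function $c(x)\in[1,2]$ tending to 1 and a bounded, non-increasing, integrable function $r$ such that

$$\varphi_\omega(c(x)F(x))\le r(x)\varphi_\omega(x)\quad\text{for critical $\omega$ and all large }x. \tag{12}$$

Fix a critical tail $\varphi$ and write $R_c(x)=\varphi(cF(x))/\varphi(x)$. Given $c>1$, choose $c'>1$ and $\delta\in(0,1)$ with $c'(1+K\delta)\le c$. By (3), $R_c(x)\le R_{c'}(y)$ for $x\le y\le(1+\delta)x$. Hence

$$R_c(x)\le\frac1{\ln(1+\delta)}\int_x^\infty\frac{R_{c'}(y)}y\,dy .$$

The right side is non-increasing, and by Fubini's theorem it is integrable at infinity.

Let $r_j$ be the sum of these majorants over the critical outcomes, for $c=1+1/j$. Choose $1\le d_1<d_2<\cdots\to\infty$ with $d_jr_j(d_j)+\int_{d_j}^\infty r_j\le2^{-j}$. Put $c(x)=1+1/j$ on $[d_j,d_{j+1})$ and $r(x)=\sum_jr_j(\max(x,d_j))$. Then (12) holds.

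Run the algorithm with a sufficiently large $A$ and

$$\eta(G)=G^{-1/2},\quad U(G)=G^{1/4},\quad\varepsilon(G)=16G^{-1/8},\quad Y(X)=c(F^{-1}(X))X .$$

On an ordinary trial apply Lemma 3 with $J=\mathbb B$ and $\delta=G_{t-1}^{-1/8}$. By (9) and the definition of $\kappa$, the resulting combination belongs to $S$. So line (7) is feasible. Since $G_t\le2G_{t-1}$, the tolerance tends to 0 as $G_t\to\infty$.

On an insured trial with finite $X=F(x)$ we have $G_t\le X^4+X$, so $X\to\infty$ as $G_t\to\infty$. There are three cases.

1. If $\omega_t=\omega$, the loss is at most $c(x)(g_t(\omega_t)+1)=(1+o(1))g_t(\omega_t)$ as $X\to\infty$.
2. If $\omega_t\ne\omega$ and $\omega$ is not critical, then by (2) the loss is at most $\varphi_\omega(X)\le(1+o(1))\varphi_\omega(+\infty)\le(1+o(1))g_t(\omega_t)$.
3. If $\omega_t\ne\omega$ and $\omega$ is critical, the loss is at most $r(x)\varphi_\omega(x)$. The witness has $s_t^{(i)}(\omega)\le x$, and $A$ is large, so $\varphi_\omega(x)\le\min(1,s_t^{(i)}(\omega_t))$.

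The $o(1)$ terms are bounded by fixed bounded functions of $X$ tending to 0. Therefore (11) holds for a suitable $\xi$, and Lemma 6 proves Theorem 2.

If $\rho=\max(\kappa,\tau)$ is finite, the gauge $F(x)=\rho x$ satisfies (4). So a bound $\rho x+o(x)$ is attainable. For every $c>\rho$ it is at most $cx+a$ for some $a$. This completes the proof of Theorem 1. □

## 6 Proof: "If" Part for the Additive Term

Condition (5) implies (6), so assume (6). Replacing $f$ by a large multiple, we may suppose that for both outcomes

$$f(0)\ge1,\qquad\varphi_\omega(f(0))\le1,\qquad\varphi_\omega(x+f(x))\le\varphi_\omega(x)/2\quad\text{for all }x\ge0. \tag{13}$$

### 6.1 A Local Version of $c(\beta)$

Although $c(\beta)$ may be infinite, mixtures of limited size are almost superpredictions. As in Sect. 5.2 of [KV03], we use a supporting line. The exponential inequality in the proof is an approximate form of the central condition of [EGM⁺15].

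**Lemma 7.** *Consider a convex $(0,0)$-game and a regular $f$ satisfying (13). Let $\Lambda\ge34f(\Lambda)$, $\eta=1/(24f(\Lambda))$, and $\varepsilon=34f(\Lambda)/\Lambda$. If an $\eta$-mixture $g$ of superpredictions has both coordinates at most $\Lambda$, then $(1+\varepsilon)g\in S$.*

*Proof.* Put $Q=3f(\Lambda)^2/\Lambda$. By regularity, for $0\le x\le3\Lambda$ we have

$$\eta f(x)\le1/8,\qquad f(x)^2\le Q(1+x).$$

In particular $Q\ge1$ and $\eta\le1$.

Suppose that $(1+\varepsilon)g\notin S$. Let $z=(1+\varepsilon)g+(\theta,\theta)$, where $\theta>0$ is the least number with $z\in S$. Since $(f(0),f(0))\in S$, both coordinates of $z$ lie in $(0,3\Lambda]$. By convexity there are $P_0,P_1\ge0$, not both zero, with

$$\sum_\omega P_\omega s(\omega)\ge\sum_\omega P_\omega z(\omega) \tag{14}$$

on the real part of $S$. Both are positive, because each coordinate has infimum 0 there. Hence (14) holds on all of $S$.

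We claim that every $s\in S$ satisfies

$$\sum_\omega P_\omega\big(e^{\eta(z(\omega)-s(\omega))}-1\big)\le132\,Q\eta^2\sum_\omega P_\omega z(\omega). \tag{15}$$

This is clear if $s\ge z$. Otherwise, by symmetry, let $u=z(1)-s(1)>0$. Normalize $P_0=1$ and write $\mu=P_1$, $x=z(1)$, $y=z(0)$, and $v=s(0)-y$. Then $u\le x$, and $v\ge\mu u$ by (14). The left side of (15) equals

$$W=\mu(e^{\eta u}-1)-(1-e^{-\eta v}).$$

*Case 1: $u\le8f(x)$.* Here $\eta u\le1$. Using $v\ge\mu u$ and $e^w\le1+w+w^2$ for $w\le1$, we get $W\le\eta^2(\mu u^2+\mu^2u^2)$.

If $x\le1$, then $u^2\le x$. If $x>1$, then $u^2\le64Q(1+x)$. Either way $u^2\le128Qx$.

By (13), the vector with coordinates $y+f(y)$ at 0 and $x/2$ at 1 belongs to $S$. So (14) gives $\mu x\le2f(y)$. If $\mu x>1$, it follows that $(\mu x)^2\le4Q(1+y)\le4Q(\mu x+y)$. If $\mu x\le1$, the last bound is immediate. Thus $\mu^2u^2\le4Q(\mu x+y)$, and (15) follows.

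*Case 2: $u>8f(x)$.* Put $h=f(x)$ and $k=\lfloor u/h\rfloor\ge8$. By (14), $\varphi_1(x-h)\ge y+\mu h$. By (13), $\varphi_1(b)\ge2\varphi_1(b+h)$ for $0\le b\le x$. Hence

$$\varphi_1(x-jh)\ge2^{j-1}(y+\mu h),\qquad j=1,\ldots,k.$$

Take $j=k-1$ and put $v_0=2^{k-2}\mu h$. Since $s(1)\le x-jh$, we have $v\ge v_0$. Since $x-jh\ge h\ge f(0)$, we have $v_0\le1$. Therefore

$$1-e^{-\eta v}\ge\eta v_0/2=\eta\mu h\,2^{k-3},\qquad\mu(e^{\eta u}-1)\le\eta\mu h\,(k+1)e^{(k+1)/8}.$$

For $k\ge8$ we have $(k+1)e^{(k+1)/8}\le2^{k-3}$. So $W\le0$, and the claim is proved.

Averaging (15) with the weights of the mixture gives (15) with $g$ in place of $s$. Since $z-g\ge\varepsilon z/2$, its left side is then at least $\frac12\eta\varepsilon\sum_\omega P_\omega z(\omega)$. Thus $\varepsilon\le264Q\eta=33f(\Lambda)/\Lambda$, a contradiction. □

### 6.2 The Two Strategies

In both parts $F(x)=x$.

**Part (b).** Choose $\Lambda_0$ such that $34f(\Lambda)\le\Lambda$ and $24f(\Lambda)\ln N\le\Lambda/2$ for all $\Lambda\ge\Lambda_0$. Given $L$, put $\Lambda=2L+\Lambda_0$. Run the algorithm with $A=0$, $U\equiv\Lambda$, $Y\equiv+\infty$, and the constant $\eta$ and $\varepsilon$ of Lemma 7.

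If $L_n^*\le L$, then $G_n\le L_n^*+24f(\Lambda)\ln N\le\Lambda$. So on each insured trial up to $n$ the outcome differs from $\omega$, and the loss is 0. Consequently

$$L_n\le(1+\varepsilon)G_n\le L_n^*+(24\ln N+34)f(\Lambda).$$

By regularity, $f(\Lambda)\le(2+\Lambda_0)f(L)$.

**Part (a).** Iterate (5) as in Sect. 4 and enlarge $f$ again. In addition to (13), we then have $\varphi_\omega(x+f(x))\le x^{-4}\varphi_\omega(x)$ for $x\ge A$, where $A$ is large and $A\ge34f(A)$. Run the algorithm with

$$\eta(G)=\frac1{24f(G)},\quad U(G)=G,\quad\varepsilon(G)=\frac{34f(G)}G,\quad Y(X)=X+f(X).$$

Line (7) is feasible by Lemma 7. Write $g=g_t(\omega_t)$.

On an ordinary trial $G_t\le2G_{t-1}$, so the loss exceeds $g$ by at most $68gf(G_t)/G_t$. On an insured trial with $\omega_t=\omega$ we have $X\le G_t\le2g$, and the excess is at most $1+f(X)\le4gf(G_t)/G_t$. By regularity these excesses total at most

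$$\frac{136f(G_n)}{\sqrt{1+G_n}}\sum_{t\le n}\frac{G_t-G_{t-1}}{\sqrt{1+G_t}}\le272f(G_n).$$

On an insured trial with $\omega_t\ne\omega$ and finite $X$, the loss is at most

$$X^{-4}\varphi_\omega(X)\le X^{-4}\min\big(1,s_t^{(i)}(\omega_t)\big),$$

where $i$ is the witness. Since $1/\eta_t\le G_{t-1}<X$, Lemma 5 gives $1+L_{t-1}^{(i)}\le(N+3)X^2$. By (10), these losses total at most $2N(N+3)^2\sum_{k\ge0}(1+k)^{-2}$.

It remains to bound $G_n$. Lemma 5 gives $G_n\le A+L_n^*+24f(G_n)\ln N$. Since $f(x)=o(x)$, this implies $G_n\le2L_n^*+O(1)$, and hence $f(G_n)=O(f(L_n^*))$. Altogether $L_n\le L_n^*+Cf(L_n^*)$, and Theorem 3 is proved. □

## 7 The Limit of $c(\beta)$

This section proves Theorem 4.

### 7.1 The Lower Bound

By Jensen's inequality, an $\eta$-mixture is at most the convex combination with the same weights. Hence $c(\beta)\ge\kappa$.

Let $c=c(e^{-\eta})$ be finite, let outcome 1 be critical, and let $\delta>0$. Write vectors as $(s(0),s(1))$. Mix $(\varphi_1(x),x)$, with weight $e^{-\eta\delta x}$, and $(0,+\infty)$, with the remaining weight. Then $g(1)=(1+\delta)x$ and $g(0)\le e^{-\eta\delta x}\varphi_1(x)$. Since $cg\in S$,

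$$\varphi_1(c(1+\delta)x)\le ce^{-\eta\delta x}\varphi_1(x).$$

The same argument applies to outcome 0. As $\delta$ is arbitrary, $c\ge\sigma$.

### 7.2 The Upper Bound

Let $\max(\kappa,\sigma)<c'<c$. There are $\theta\in(0,1]$ and $U>0$ such that for all $X>U$:

* $c'X\le c(X-1)$;
* $\varphi_\omega(X)\le c\,\varphi_\omega(+\infty)$ for non-critical $\omega$;
* $\varphi_\omega(X)\le1$ and $\varphi_\omega(c'X)\le e^{-\theta X}\varphi_\omega(X)/(2X)$ for critical $\omega$.

Take $\eta\le\theta$ so small that $\delta=\sqrt{\eta U}\le1/8$ and $\kappa(1+16\delta)\le c$. Let $g$ be an $\eta$-mixture of any finite number of superpredictions. We show that $cg\in S$.

If both coordinates are at most $U$, this follows from Lemma 3. We always have $g(1-\omega)\ge\varphi_\omega(+\infty)$. This settles the case $g(\omega)=+\infty$ and the case of a non-critical $\omega$ with $g(\omega)>U$.

Finally, let $\omega$ be critical with $U<g(\omega)<+\infty$, and put $X=g(\omega)+1$. The superpredictions counted in Lemma 4 are at least $\varphi_\omega(X)$ at $1-\omega$. By (8),

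$$g(1-\omega)\ge\frac{e^{-\eta X}}X\cdot\frac{\varphi_\omega(X)}2\ge\varphi_\omega(c'X)\ge\varphi_\omega(cg(\omega)).$$

So $cg\in S$ in this case too, and $c(1-)\le c$.

### 7.3 Games with Prescribed Constants

Let $1\le a\le d\le+\infty$. Define

$$u(x)=\begin{cases}e^{-\sqrt x}&\text{if }a=1,\\ \exp\big(-\ln^2x/(2\ln a)\big)&\text{if }1<a<+\infty,\\ 1/x&\text{if }a=+\infty.\end{cases}$$

For $c\ge1$ the ratio $u(cx)/u(x)$ is $e^{-o(x)}$. It is integrable if $c>a$, and it is eventually at least $1/x$ if $c<a$.

Put $w(x)=e^{-x}$ if $d=1$, and $w\equiv1$ if $d=+\infty$. Otherwise let $w$ interpolate the points $(d^j,e^{-d^j})$ linearly. In this last case, comparing corresponding points of adjacent segments gives $w(dx)\le e^{-(1-1/d)x}w(x)$. On the other hand, if $c(1+\delta)<d$, then

$$\frac{w(cx)}{w(x)}\ge\frac{d-c(1+\delta)}{d-1}\quad\text{for }x\in[d^j,(1+\delta)d^j].$$

Thus in all cases $w(cx)/w(x)$ decays exponentially for $c>d$. For $c<d$ it is bounded away from 0 on a sequence of intervals $[y,(1+\delta)y]$ with $y\to\infty$.

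For large $x$ both $u$ and $w$ are positive, convex, and non-increasing, and so is $\varphi=uw$. The estimates above show that $\mathfrak G_\varphi$ has $\kappa=1$, $\tau=a$, and $\sigma=d$. □

## 8 Larger Alphabets

Let the outcomes form a finite set of size $m$, with the other assumptions of Sect. 2.1 unchanged. The condition on tails now says that a cap on one coordinate can be transferred cheaply from one superprediction to another.

**Theorem 5.** *A game with finitely many outcomes is relatively mixable if and only if it is convex and the following holds for every $c>1$ and all sufficiently large $x$. For every outcome $\omega$ and all $s,s'\in S$ with $s'(\omega)\le x$, there is $\hat s\in S$ with*

$$\hat s(\omega)\le cx,\qquad\hat s(\omega')\le cs(\omega')+x^{-2}\min(1,s'(\omega'))\quad\text{for }\omega'\ne\omega. \tag{16}$$

*Proof of the "only if" part.* If a combination $z$ of two real superpredictions lies outside $S$, so does $cz$ for some $c>1$. Hence convexity follows from Lemma 1.

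Choose $\delta\in(0,1)$ such that $c_0=(1+\delta)^3$ satisfies $c_0^6\le c$. Fix a strategy attaining $(1+\delta)y+a$ for two experts. Let $x$ be so large that $\delta\sqrt x>a$ and $x\ge1$. Given $\omega$, $s$, and $s'$ as in the theorem, define

$$z(\omega)=c_0x,\qquad z=c_0s+x^{-1/2}\min(s',x)\quad\text{on the other outcomes}.$$

We claim that $z\in S$. Otherwise there is $\zeta>0$ such that on each trial we can choose $\omega_t$ with $\lambda(\omega_t,\gamma_t)>z(\omega_t)+\zeta$. In particular $z(\omega_t)$ is finite. Take constant experts with loss vectors at most $s$ and $s'$. Stop at the first $n$ with $\omega_n=\omega$ or $\sum_{t\le n}s'(\omega_t)>\delta x$.

* If we never stop, then $L_n\ge c_0L_n^{(1)}+\zeta n$ for all $n$, with $L_n^{(1)}$ finite.
* If we stop with $\omega_n=\omega$, then $L_n>(1+\delta)^3x$, while $L_n^{(2)}\le(1+\delta)x$.
* If we stop with $\omega_n\ne\omega$, then $L_n\ge c_0L_n^{(1)}+\delta\sqrt x$, with $L_n^{(1)}$ finite.

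Each case contradicts the guarantee, which proves the claim.

Apply the claim six times, at the levels $x,c_0x,\ldots,c_0^5x$. Keep $s$ fixed and use each result as the next $s'$. The final vector is at most $c_0^6x$ at $\omega$. On the other outcomes it is at most

$$c_0s\sum_{j=0}^5x^{-j/2}+x^{-3}\min(s',x).$$

For large $x$ this gives (16).

*Proof of the "if" part.* Choose a non-increasing function $c(x)\in(1,2]$ tending to 1 so slowly that (16) holds with $c=c(x)$ for all large $x$. Compute $g_t$ and $G_t$ as in Sect. 5.2, with $F(x)=x$, $\eta(G)=G^{-1/2}$, and $A$ large. Replace lines (6)–(8) by the following construction.

Let $J=\{\omega\mid g_t(\omega)\le G_{t-1}^{1/4}\}$. Lemma 3 gives a convex combination of the experts' loss vectors that is at most $(1+8mG_{t-1}^{-1/8})g_t$ on $J$. It belongs to $S$, because $S$ is the closure of its convex real part.

Go through the outcomes $\omega\notin J$ with finite $g_t(\omega)$, in increasing order of $g_t(\omega)$. For each, apply (16) with $x=g_t(\omega)+1$, with $s$ the current vector, and with $s'$ the loss vector of the witness. Replace the current vector by $\hat s$. At the end, output a prediction whose losses are at most the current vector.

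If $\omega_t\in J$, then $G_t\le2G_{t-1}$, and the loss is at most

$$c(G_{t-1}^{1/4})^m\,(1+8mG_{t-1}^{-1/8})\,g_t(\omega_t)$$

plus premiums. If $\omega_t\notin J$, put $X=g_t(\omega_t)+1$. Then $G_t\le X^4+X$, and the order of treatment ensures that the loss is at most $c(X)^mX$ plus premiums.

Later applications of (16) multiply each premium by at most $2^m$. So (11) holds with $r(x)=2^m\min(1,x^{-2})$ and a suitable $\xi$. Lemma 6 gives a bound $x+o(x)$. □
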